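# Weighted Smoothing Functions and Dimension-Free Newton Bounds for Sums of Euclidean Norms

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Sums of Euclidean norms are among the oldest sources of second-order-cone problems. In this paper, we consider a sum of $m$ norms whose arguments are formed from scalar linear combinations of $k$ vectors in $\Re^p$, possibly together with a monotone linear mapping. We show that a Newton continuation method, based on a weighted Fischer-Burmeister smoothing function, needs $O(\sqrt k\,\log^9(2mk/\epsilon))$ iterations to reach accuracy $\epsilon$ relative to the value of the sum at the origin. This bound is polylogarithmic in the number of cones and independent of $p$, although the problem may have $kp$ variables. It extends the iteration bounds known for $\ell_1$ regression ($p=1$) and for the geometric median ($k=1$). For pure sums of norms with $k$ fixed, including the Euclidean multifacility location problem, a randomized implementation uses a nearly linear number of real arithmetic operations.

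## 1 Introduction

Let $\mathcal K^n=\{(x_0,\bar x)\in\Re\times\Re^{n-1}\mid \|\bar x\|\le x_0\}$ denote the *second-order cone* (SOC). A *second-order-cone complementarity problem* (SOCCP) asks for two orthogonal vectors that lie in a product of $m$ such cones and satisfy given equations. Fukushima, Luo and Tseng [6] proposed solving it by Newton continuation with smoothing functions such as

$$\phi_\mu(x,y)=x+y-(x^2+y^2+2\mu^2e)^{1/2}, \tag{1.1}$$

and proved that the Newton direction exists for monotone problems. We are interested in how many Newton steps are needed when the cones come from a sum of norms

$$f(\zeta)=\sum_{i=1}^m\|M_i\zeta-b_i\|,\qquad M_i=(A_i\otimes I_p)E. \tag{1.2}$$

Here $\zeta\in\Re^\ell$, $A_i\in\Re^{r_i\times k}$, $b_i\in\Re^{r_ip}$ and $E\in\Re^{kp\times\ell}$. Thus $E\zeta$ is a list of $k$ vectors in $\Re^p$, and each row of $A_i$ forms a linear combination of them. The basic case is $E=I$. Every sum of Euclidean norms has the form (1.2) with $p=1$.

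Let $r=r_1+\dots+r_m$. We assume that the $r\times k$ matrix $A$ obtained by stacking the $A_i$ has rank $k$. This loses no generality, since a rank factorization of $A$ can be absorbed into $E$.

Let $S\in\Re^{\ell\times\ell}$ be monotone, i.e., $\zeta^TS\zeta\ge0$ for all $\zeta$. It need not be symmetric. We wish to solve

$$0\in S\zeta+\partial f(\zeta). \tag{1.3}$$

For symmetric $S$, this means minimizing $\frac12\zeta^TS\zeta+f(\zeta)$. A constant term in the range of $S$ can be accommodated by translating $\zeta$. Examples include facility location, robust multiple-output regression, sum-of-norms clustering and vector-valued network flows.

Interior-point methods [1, 16] and smoothing methods [13] have both been applied to sums of norms. The standard iteration bound, due to Xue and Ye [16], is $\sqrt m$ times a logarithm. A bound of this type was recently obtained for a smoothing Newton method in [5].

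Much work has gone into replacing $m$ by the number of variables, here $kp$. The universal barrier [10] does so in principle. Lee and Sidford [7] did so efficiently for linear programs with two-sided bounds, which covers the case $p=r_i=1$, $S=0$. Song and Zhang [14] extended the Lee-Sidford barrier to semidefinite programs, but the conic form of (1.2) has $m$ additional variables. Extending the method of [7] to sums of nonlinear losses is stated as an open problem in [8]. Sparsification gives about $\sqrt{kp}/\epsilon$ linear systems [9].

To our knowledge, a high-accuracy bound below both $\sqrt m$ and $\sqrt{kp}$ is known only for the geometric median, which has $k=1$. For that problem, Cohen, Lee, Miller, Pachocki and Sidford [3] obtained polylogarithmically many steps and nearly linear time. We show that $p$ plays no role for any $k$.

**Theorem 1.1** *Let $f$ have the form (1.2), let $S$ be monotone, and let $0<\epsilon<1$. The deterministic algorithm of Section 6 finds $\zeta$ satisfying*

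$$\langle S\zeta,\zeta'-\zeta\rangle+f(\zeta')-f(\zeta)\ge-\epsilon f(0)\qquad\forall\zeta'\in\Re^\ell \tag{1.4}$$

*in $O(\sqrt k\,\log^9(2mk/\epsilon))$ iterations. Each iteration solves one Newton equation and evaluates explicit weights, whose main cost is one orthogonal projector of rank $kp$.*

For symmetric $S$, (1.4) implies that $\zeta$ is optimal to within $\epsilon f(0)$.

**Theorem 1.2** *Let $S=0$, $E=I$ and $0<\epsilon<1$. A randomized version of the algorithm finds, with probability at least $1-\epsilon$, a point with $f(\zeta)\le(1+\epsilon)\min f$. It uses $rp\,k^{7/2}\log^{O(1)}(2rp/\epsilon)$ operations.*

The vectors $b_i$ have $rp$ entries in all, so this is nearly linear in the input size when $k$ is fixed. Operations are exact real operations, including $\exp$, $\ln$ and Gaussian sampling. Neither theorem covers additional inequality constraints on $\zeta$. We have not tried to optimize the powers of the logarithms.

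The method replaces $\mu^2e$ in (1.1) by a weight that lies in the cone and depends on the current scaling. The Hessian of a norm is a multiple of the identity minus a rank-one matrix. After normalization, the sum of these Hessians is therefore the identity minus a matrix of trace at most $k$. For $k=1$, this observation underlies [3]. Our weights account for the isotropic part once, rather than $p$ times, and for the trace deficit separately. The main difficulty is to prove that the weights change by less than the Newton step that moves them. For this we use an order-preserving inequality from [6] and the derivative of a polar factor.

Several other ingredients are borrowed. Adaptive weights and the mixed norm of Section 5 come from [7]. Leverage scores with a damped exponent are used in [2]. The scalings are those of Nesterov and Todd [11], updated along geodesics as in Permenter [12].

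In what follows, $\|\cdot\|$ is the Euclidean norm of a vector or the spectral norm of a matrix, and $\|\cdot\|_F$ is the Frobenius norm. We write $x\succeq y$ when $x-y$ lies in the relevant cone. A subscript $i$ denotes the $i$th block of a vector or the $i$th block of rows of a matrix. For a block-diagonal matrix it denotes the $i$th diagonal block.

## 2 Jordan Algebra and Scalings Associated with SOC

This section concerns a single cone $\mathcal K^n$ with $n\ge2$. The Jordan product is $x\cdot y=L_xy$, where

$$L_x=\begin{bmatrix}x_0&\bar x^T\\ \bar x&x_0I\end{bmatrix}.$$

It is commutative, with identity $e=(1,0)$. Let $J=2ee^T-I$ and $\det(x)=x^TJx$. The spectral values of $x$ are $x_0\pm\|\bar x\|$. They are the extreme eigenvalues of $L_x$, whose other eigenvalues equal $x_0$. The functions $x^{1/2}$ and $\ln(x)$ act on the spectral values [6, Section 3]. In particular,

$$\|L_x\|\le\sqrt2\,\|x\|,\qquad\langle e,x^2\rangle=\|x\|^2,\qquad x\succeq ce\iff L_x\succeq cI. \tag{2.1}$$

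We will use the following result.

**Proposition 2.1** ([6, Proposition 3.4]) *If $w\in\operatorname{int}\mathcal K^n$ and $w^2\succeq x^2+y^2$, then $L_w^2\succeq L_x^2+L_y^2$.*

A *scaling* is a finite product of matrices $\exp(L_\delta)$ with $\delta\in\Re^n$. Transposes and inverses of scalings are scalings. Since $L_\delta J+JL_\delta=2\delta_0J$, every scaling $g$ satisfies

$$g^TJg=gJg^T=\lambda^2J \tag{2.2}$$

for some $\lambda>0$. As $g$ is joined to $I$ by a path of scalings, it maps $\mathcal K^n$ onto itself. Let $\bar g$ be $g$ with its first row deleted, and define

$$h=g^Te,\qquad u=h/\|h\|,\qquad v=\sqrt2\,\bar ge/\|h\|,\qquad R=\bar g\bar g^T. \tag{2.3}$$

Given $\delta$, a dot will denote the derivative at $t=0$ along the curve $g\exp(tL_\delta)$.

We also need the mapping $\pi(z)=z/\sqrt{1+\|z\|^2}$. Direct calculation gives

$$(I+zz^T)^{-1}=I-\pi(z)\pi(z)^T,\qquad\nabla\pi(z)=\frac{(I+zz^T)^{-1}}{\sqrt{1+\|z\|^2}}. \tag{2.4}$$

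**Lemma 2.1** *For any scaling $g$ and any $\delta$, the following hold.*

(a) *$\lambda\le\|h\|$, $\|v\|^2=1-\lambda^2/\|h\|^2$, $R=\lambda^2I+\|h\|^2vv^T$ and $\lambda^2R^{-1}=I-vv^T$.*

(b) *$\dot\lambda=\delta_0\lambda$, $\dot h=\delta\cdot h$ and $\|h\|\,\|\dot v\|\le\sqrt2\,\lambda\|\delta\|$.*

**Proof.** (a) Let $z=\sqrt2\,\bar ge/\lambda$. The lower right block of $gJg^T=\lambda^2J$ gives $R=\lambda^2(I+zz^T)$. The upper left entries in (2.2) give $h_0^2-\|\bar ge\|^2=\lambda^2=2h_0^2-\|h\|^2$. Hence $\|h\|^2=\lambda^2(1+\|z\|^2)$ and $v=\pi(z)$. The claims follow from (2.4).

(b) The first two formulas follow from $\dot g=gL_\delta$. Moreover, $\dot z=\sqrt2\,\bar g(\delta-\delta_0e)/\lambda$. Since $\bar g^TR^{-1}\bar g$ is an orthogonal projector,

$$\|(I+zz^T)^{-1}\dot z\|^2\le\dot z^T(I+zz^T)^{-1}\dot z\le2\|\delta\|^2.$$

Now use $\dot v=\nabla\pi(z)\dot z$ and (2.4). □

Our weights will have the form described in the next lemma. It is essential that the estimate loses no constant factor.

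**Lemma 2.2** *Let $\mathbf a(t)$ and $\mathbf c(t)\ne0$ be differentiable curves in Euclidean spaces, with norms $a$ and $c$. Along $g\exp(tL_\delta)$, define $w=(a^2u^2+c^2e)^{1/2}$. At $t=0$, let*

$$\varphi=\langle u,\delta\cdot u\rangle,\qquad\theta=\|w\cdot\delta\|^2-a^2\varphi^2-c^2\|\delta\|^2.$$

*Then $\theta\ge0$ and $\|\dot w\|^2\le\theta+\|\dot{\mathbf a}\|^2+\|\dot{\mathbf c}\|^2$.*

**Proof.** Proposition 2.1 gives

$$L_w^2\succeq a^2L_u^2+c^2I. \tag{2.5}$$

Thus the matrix $L_w^{-1}[\,aL_u\;\;cI\,]$ has norm at most 1. Choose $a'$ with $aa'=\langle\mathbf a,\dot{\mathbf a}\rangle$ and $|a'|\le\|\dot{\mathbf a}\|$. Differentiating $w^2$ yields

$$L_w\dot w=aL_u(a'u+a\dot u)+c(\dot c\,e).$$

Since $\langle u,\dot u\rangle=0$, we obtain $\|\dot w\|^2\le\|\dot{\mathbf a}\|^2+a^2\|\dot u\|^2+\|\dot{\mathbf c}\|^2$. Finally, $\dot u=\delta\cdot u-\varphi u$, so (2.5) gives

$$0\le a^2\|\dot u\|^2=a^2\|L_u\delta\|^2-a^2\varphi^2\le\theta.\qquad\square$$

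## 3 The SOCCP and Its Newton Equation

Let $n_i=1+r_ip$, $n=n_1+\dots+n_m$ and $\mathcal K=\mathcal K^{n_1}\times\dots\times\mathcal K^{n_m}$. Jordan products, scalings and the quantities (2.3) are now taken block by block. Let $\mathcal F$ be the affine set of pairs $(x,y)\in\Re^n\times\Re^n$ such that, for some $\zeta$,

$$\bar x_i=M_i\zeta-b_i,\quad y_{i0}=1\quad(i=1,\dots,m),\qquad S\zeta=\sum_{i=1}^mM_i^T\bar y_i. \tag{3.1}$$

This set is nonempty, as we may take $\zeta=0$ and $y_i=e$. The SOCCP associated with (1.3) is to find $(x,y)\in\mathcal F$ with $x,y\in\mathcal K$ and $\langle x,y\rangle=0$.

**Lemma 3.1** *If $x,y\in\mathcal K$ and $\zeta$ satisfy (3.1), then*

$$\langle S\zeta,\zeta'-\zeta\rangle+f(\zeta')-f(\zeta)\ge-\langle x,y\rangle\quad\forall\zeta',\qquad\sum_ix_{i0}\le f(0)+\langle x,y\rangle.$$

**Proof.** Since $\|\bar y_i\|\le1$,

$$\langle S\zeta,\zeta'-\zeta\rangle=\sum_i\langle\bar y_i,M_i\zeta'-b_i\rangle-\sum_i\langle\bar y_i,\bar x_i\rangle\ge-f(\zeta')-\langle x,y\rangle+\sum_ix_{i0}.$$

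The first claim follows from $\sum_ix_{i0}\ge f(\zeta)$. For the second, set $\zeta'=0$ and use monotonicity. □

Given a scaling $g$ and $\mu>0$, we introduce the scaled variables

$$\tilde x=g^{-1}x/\mu,\qquad\tilde y=g^Ty.$$

For a weight $w\in\operatorname{int}\mathcal K$, consider the following version of (1.1):

$$\phi_w(\tilde x,\tilde y)=\tilde x+\tilde y-(\tilde x^2+\tilde y^2+2w^2)^{1/2}.$$

It vanishes at $(w,w)$, where both of its partial Jacobians equal $I-L_{2w}^{-1}L_w=I/2$. The Newton equation at that point for the system $\phi_w=0$, $(x,y)\in\mathcal F$ therefore asks for $d\in\Re^n$ such that

$$(x,y)=\big(\mu g(w+d),\;g^{-T}(w-d)\big)\in\mathcal F. \tag{3.2}$$

Let $\mathcal F_0$ be the linear subspace parallel to $\mathcal F$.

**Proposition 3.1** *For each $g$ and $\mu>0$, there is a matrix $C$ with $\|C\|\le1$ such that $(x,y)\in\mathcal F_0$ if and only if $\tilde x-\tilde y=C(\tilde x+\tilde y)$. Equation (3.2) has a unique solution $d$. For any $(x,y)\in\mathcal F$, this solution equals*

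$$d=\tfrac12(\tilde x-\tilde y)+C\big(w-\tfrac12(\tilde x+\tilde y)\big). \tag{3.3}$$

**Proof.** We first show that $\dim\mathcal F_0=n$. Let $q$ be the dimension of the common null space of $S,M_1,\dots,M_m$. Since $S$ is monotone, $\ker S=\ker S^T$, so the last equation in (3.1) has rank $\ell-q$ in $(\zeta,\bar y)$. The homogeneous version of (3.1) thus has an $(n+q)$-dimensional space of solutions $(x,y,\zeta)$. Deleting $\zeta$ lowers the dimension by $q$.

On $\mathcal F_0$ we have $\mu\langle\tilde x,\tilde y\rangle=\zeta^TS\zeta\ge0$, and hence $\|\tilde x-\tilde y\|\le\|\tilde x+\tilde y\|$. The mapping $(x,y)\mapsto\tilde x+\tilde y$ from $\mathcal F_0$ to $\Re^n$ is therefore injective, and so bijective. This defines $C$.

Finally, (3.2) holds if and only if $(w+d-\tilde x,\,w-d-\tilde y)$ is the scaled form of an element of $\mathcal F_0$. This is (3.3). □

## 4 Weights for the Smoothing Function

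We fix the parameters

$$\gamma=\frac{\gamma_0}{\log_2(2mk/\epsilon)},\qquad\kappa=\gamma^{-3/2},\qquad\nu=2\kappa^2k,\qquad\tau=\gamma^8/\sqrt k,$$

where $\gamma_0>0$ is a sufficiently small absolute constant. In the lemmas and propositions of Sections 4–6, the constants in $O(\cdot)$ are absolute and do not depend on $\gamma_0$.

The weights are built from a damped version of $R_i$. For a scaling $g$, let

$$\alpha_i=\|h_i\|^{1-\gamma}/\kappa,\qquad\beta_i=\lambda_i^{1-\gamma},\qquad T_i=[\,\alpha_iv_i\;\;\beta_iI\,],$$

$$\hat R_i=T_iT_i^T=\beta_i^2I+\alpha_i^2v_iv_i^T,\qquad T_i^+=T_i^T\hat R_i^{-1}.$$

Choose a $k\times k$ matrix $V$ such that the matrix $U$ with blocks $U_i=\beta_i^{-1}A_iV$ satisfies $U^TU=I$. Define $F\in\Re^{n\times kp}$ by

$$F_i=T_i^+(A_iV\otimes I_p).$$

This matrix has full column rank. Let $\hat v_i=\pi(\alpha_iv_i/\beta_i)$, and let $G\in\Re^{kp\times m}$ have $i$th column $(U_i\otimes I_p)^T\hat v_i$. By (2.4), $\beta_i^2\hat R_i^{-1}=I-\hat v_i\hat v_i^T$. Consequently,

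$$F^TF=I-GG^T,\qquad\|F_i\|\le\|U_i\|_F,\qquad\|G\|_F^2\le\sum_i\|U_i\|_F^2=k. \tag{4.1}$$

Write the polar decomposition of $F$ as $F=Q\Sigma$, with $\Sigma=(I-GG^T)^{1/2}$. Set $P=QQ^T$ and $B=QG$. Then $P$ is the projector onto the range of $F$, and

$$BB^T=P-FF^T,\qquad\|B\|_F^2\le k. \tag{4.2}$$

Let $a_i$ be the norm of the first row of $B_i$. Define $s_i,c_i>0$ and the weight $w=w(g)$ by

$$s_i^2=(1+\gamma)\|B_i\|_F^2+\kappa^2\|U_i\|_F^2+\frac1m,\qquad c_i^2=s_i^2-a_i^2, \tag{4.3}$$

$$w_i=(a_i^2u_i^2+c_i^2e)^{1/2}. \tag{4.4}$$

Multiplying $V$ on the right by an orthogonal matrix changes neither $B$ nor $\|U_i\|_F$. Hence $w(g)$ is well defined, and it is smooth in $g$. By (4.2), its evaluation needs only $U$ and the diagonal of $P-FF^T$.

We call $g$ *admissible* if $2^{-1/\gamma}\le\lambda_i\le\|h_i\|\le2^{1/\gamma}$ for all $i$. The next proposition shows that the weights are small in total, and yet bound the influence of the whole problem on each cone.

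**Proposition 4.1**

(a) *For any scaling, $\|w_i\|=s_i$, $w_i\succeq c_ie$, $c_i^2\ge\max\{\gamma s_i^2/2,\,1/m\}$, $\|Q_i\|\le s_i$ and $\|w\|^2\le\nu$.*

(b) *For any admissible scaling, any $\mu>0$ and any $\xi\in\Re^n$,*

$$\|(C\xi)_i\|\le\|\xi_i\|+8\kappa s_i\|\xi\|.$$

**Proof.** (a) By (4.1) and (4.2),

$$\|Q_i\|^2=\|F_iF_i^T+B_iB_i^T\|\le\|U_i\|_F^2+\|B_i\|_F^2\le s_i^2.$$

Also, $\sum_is_i^2\le(1+\gamma)k+\kappa^2k+1\le\nu$. The other claims follow from (2.1), (4.3), (4.4) and $a_i\le\|B_i\|_F$.

(b) Write $\xi=\tilde x+\tilde y$ with $(x,y)\in\mathcal F_0$. Since $\langle\tilde x,\tilde y\rangle\ge0$, we have $\|\tilde x\|\le\|\xi\|$. Let $\Pi_i=\bar g_i^TR_i^{-1}\bar g_i$, an orthogonal projector. As $y_{i0}=0$, we have $\tilde y_i=\bar g_i^T\bar y_i=\Pi_i\tilde y_i$. Therefore

$$(C\xi)_i=\tilde x_i-\tilde y_i=(I-2\Pi_i)\xi_i+2\Pi_i\tilde x_i. \tag{4.5}$$

Let $\chi_i=\bar g_i\tilde x_i=M_i\zeta/\mu$. The vector with blocks $T_i^+\chi_i$ lies in the range of $Q$, so part (a) gives

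$$\chi_i^T\hat R_i^{-1}\chi_i\le s_i^2\sum_j\chi_j^T\hat R_j^{-1}\chi_j.$$

Admissibility and Lemma 2.1(a) imply $(4\kappa^2)^{-1}R_j\preceq\hat R_j\preceq4R_j$. Since $\|\Pi_j\tilde x_j\|^2=\chi_j^TR_j^{-1}\chi_j$, we obtain $\|\Pi_i\tilde x_i\|\le4\kappa s_i\|\tilde x\|$. Substituting this into (4.5) proves the claim. □

## 5 Differential and Lipschitzian Properties of the Weights

Fix a scaling $g$ and a vector $\delta\in\Re^n$. Let $\varphi_i=\langle u_i,\delta_i\cdot u_i\rangle$. By Lemma 2.1(b), the logarithmic derivatives of $\alpha_i$ and $\beta_i$ are $(1-\gamma)\varphi_i$ and $(1-\gamma)\delta_{i0}$. Define block-diagonal matrices $\Delta,\Psi$ and a scalar $\omega$ by

$$\Delta_i=(1-\gamma)\begin{bmatrix}\varphi_i&0\\0&\delta_{i0}I\end{bmatrix},\qquad\Psi_i=(1-\gamma)\delta_{i0}I_{r_i},\qquad\omega=\Big(\sum_is_i^2\|\delta_i\|^2\Big)^{1/2}.$$

Note that $|\varphi_i|\le\sqrt2\|\delta_i\|$ and $\|\Psi U\|_F\le\omega/\kappa$. The following lemma is the key step. None of its bounds involves $p$.

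**Lemma 5.1** *The matrix $V$ can be chosen along $g\exp(tL_\delta)$ so that*

$$\|\dot U\|_F\le\|\Psi U\|_F,\qquad\|\dot B\|_F\le\|\Delta B\|_F+O(\omega/\kappa), \tag{5.1}$$

*and, for each $i$,*

$$\kappa\|\dot U_i\|_F\le\kappa\|\Psi_iU_i\|_F+s_i\omega,\qquad\|\dot B_i\|_F\le\|\Delta_iB_i\|_F+O(s_i\|\delta_i\|/\kappa)+O(s_i\omega). \tag{5.2}$$

**Proof.** We differentiate $U$, $G$, $F$ and $Q$ in turn.

Let $H(t)=\sum_i\beta_i(t)^{-2}A_i^TA_i$ and take $V(t)=V(V^TH(t)V)^{-1/2}$. Then $\dot V=V\Gamma$, where $\Gamma=U^T\Psi U$ is symmetric and $\|\Gamma\|_F\le\omega/\kappa$. Thus

$$\dot U=-\Psi U+U\Gamma=-(I-UU^T)\Psi U.$$

This proves both bounds on $\dot U$.

Next, Lemma 2.1 gives

$$\frac{\alpha_i}{\beta_i}\|\dot v_i\|\le\frac{\|h_i\|}{\kappa\lambda_i}\|\dot v_i\|\le\frac{\sqrt2}{\kappa}\|\delta_i\|. \tag{5.3}$$

The vector $z=\alpha_iv_i/\beta_i$ satisfies $\dot z=(1-\gamma)(\varphi_i-\delta_{i0})z+\alpha_i\dot v_i/\beta_i$. By (2.4) and (5.3), the derivative of $\hat v_i=\pi(z)$ has norm $O(\|\delta_i\|)$. Let $\hat\Gamma=\Gamma\otimes I_p$. The $i$th columns of $\dot G$ and $\hat\Gamma G$ have norms at most $\|\dot U_i\|_F+O(\|U_i\|_F\|\delta_i\|)$ and $\|U_i\Gamma\|_F$, respectively. Hence

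$$\|\dot G\|_F+\|\hat\Gamma G\|_F=O(\omega/\kappa). \tag{5.4}$$

We have $\dot T_i=T_i(\Delta_i+N_i)$, where $N_i$ has first column $(0,\alpha_i\dot v_i/\beta_i)$ and is zero elsewhere. By (5.3), $\|N_i\|\le\sqrt2\|\delta_i\|/\kappa$. The block-diagonal matrix $N$ therefore satisfies

$$\|NB\|_F+\|N^TB\|_F=O(\omega/\kappa). \tag{5.5}$$

Let $\hat\Pi$ be the block-diagonal orthogonal projector with blocks $T_i^+T_i$. Differentiating $T_i^+=T_i^T(T_iT_i^T)^{-1}$ gives $X_iT_i^+$, where

$$X=(I-2\hat\Pi)\Delta+(I-\hat\Pi)N^T-\hat\Pi N.$$

Hence $\dot F=XF+F\hat\Gamma$. Since $\hat\Pi Q=Q$, we also have $Q^TX=-Q^T(\Delta+N)$.

We now differentiate $F=Q\Sigma$. The matrix $\Omega=Q^T\dot Q$ is skew-symmetric. Applying $I-P$ and $Q^T$ to $\dot F$ gives

$$(I-P)\dot Q=(I-P)XQ,\qquad\Omega\Sigma+\dot\Sigma=Q^TXQ\Sigma+\Sigma\hat\Gamma. \tag{5.6}$$

Subtracting the transpose of the second equation yields

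$$\Omega\Sigma+\Sigma\Omega=Z\Sigma-\Sigma Z^T,\qquad Z=-Q^T(\Delta+N)Q-\hat\Gamma.$$

Let $Z^{\rm s}$ and $Z^{\rm a}$ be the symmetric and skew-symmetric parts of $Z$. In an orthonormal basis in which $\Sigma=\operatorname{diag}(\sigma_j)$,

$$\Omega_{jl}=\frac{\sigma_l-\sigma_j}{\sigma_l+\sigma_j}Z^{\rm s}_{jl}+Z^{\rm a}_{jl}.$$

The same basis diagonalizes $GG^T=I-\Sigma^2$, so $\|YG\|_F^2=\sum_{j,l}Y_{jl}^2(1-\sigma_l^2)$ for every matrix $Y$. The fractions above have absolute value at most 1. Together with (5.4), (5.5) and the symmetry of $\Delta$ and $\hat\Gamma$, this gives

$$\|\Omega G\|_F\le\|Z^{\rm s}G\|_F+\|Z^{\rm a}G\|_F\le\|Q^T\Delta B\|_F+O(\omega/\kappa). \tag{5.7}$$

Finally, (5.6) and $B=QG$ give

$$\dot B=(I-P)XB+Q(\Omega G+\dot G), \tag{5.8}$$

and the two terms are orthogonal. Let $Y=(I-2\hat\Pi)\Delta B$. Then $\|Y\|_F=\|\Delta B\|_F$ and $Q^TY=-Q^T\Delta B$. By (5.4), (5.5) and (5.7), the two terms in (5.8) have norms at most $\|(I-P)Y\|_F$ and $\|PY\|_F$, up to errors $O(\omega/\kappa)$. This proves (5.1).

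The $i$th block of (5.8) is

$$\dot B_i=X_iB_i+Q_i(\Omega G+\dot G-Q^TXB).$$

The first term has norm at most $\|\Delta_iB_i\|_F+O(s_i\|\delta_i\|/\kappa)$. The matrix in parentheses has Frobenius norm $O(\omega)$, and $\|Q_i\|\le s_i$. This proves (5.2). □

We measure vectors in the mixed norm

$$\|\xi\|_g=\max_i\frac{\|\xi_i\|}{s_i}+\gamma^{-3}\|\xi\|.$$

Proposition 4.1(a) gives

$$\tau\|w\|_g\le2\gamma^{7/2}. \tag{5.9}$$

For admissible $g$, Propositions 3.1 and 4.1(b) give

$$\|C\xi\|_g\le(1+8\gamma^{3/2})\|\xi\|_g. \tag{5.10}$$

**Proposition 5.1** *For any scaling $g$ and any $\delta$, we have $\|\dot w\|_g\le(1-\gamma/25)\|w\cdot\delta\|_g$.*

**Proof.** Apply Lemma 2.2 to the $i$th cone. Take $\mathbf a$ to be the first row of $B_i$. Let $\mathbf c$ list the other rows of $B_i$, the entries of $\sqrt\gamma B_i$ and $\kappa U_i$, and the number $m^{-1/2}$. Their norms are $a_i$ and $c_i$, so

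$$\|\dot w_i\|^2\le\theta_i+(1+\gamma)\|\dot B_i\|_F^2+\kappa^2\|\dot U_i\|_F^2, \tag{5.11}$$

where $\theta_i=\|w_i\cdot\delta_i\|^2-a_i^2\varphi_i^2-c_i^2\|\delta_i\|^2\ge0$. Define $\eta_i\ge0$ by

$$\eta_i^2=\theta_i+(1+\gamma)\|\Delta_iB_i\|_F^2+\kappa^2\|\Psi_iU_i\|_F^2.$$

Since $(1+\gamma)(1-\gamma)^2\le1$,

$$(1+\gamma)\|\Delta_iB_i\|_F^2\le a_i^2\varphi_i^2+(\|B_i\|_F^2-a_i^2)\|\delta_i\|^2.$$

Also, $\|\Psi_iU_i\|_F^2\le(1-\gamma)\|U_i\|_F^2\|\delta_i\|^2$. Using (4.3), we obtain

$$\begin{aligned}\eta_i^2&\le\|w_i\cdot\delta_i\|^2-\big(\gamma\|B_i\|_F^2+\gamma\kappa^2\|U_i\|_F^2+1/m\big)\|\delta_i\|^2\\&\le\|w_i\cdot\delta_i\|^2-\tfrac\gamma2s_i^2\|\delta_i\|^2.\end{aligned}$$

By (2.1), $\|w_i\cdot\delta_i\|\le\sqrt2s_i\|\delta_i\|$ and $\|w\cdot\delta\|\le\sqrt2\omega$. Taking square roots, before and after summing over $i$, we find

$$\eta_i\le\|w_i\cdot\delta_i\|-\tfrac\gamma6s_i\|\delta_i\|,\qquad\|\eta\|\le\|w\cdot\delta\|-\tfrac\gamma6\omega.$$

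By (5.11), Lemma 5.1 and the triangle inequality,

$$\|\dot w_i\|\le\eta_i+O(s_i\|\delta_i\|/\kappa)+O(s_i\omega),\qquad\|\dot w\|\le\|\eta\|+O(\omega/\kappa).$$

Since $1/\kappa=\gamma^{3/2}$, the coefficients $O(1/\kappa)$ are at most $\gamma/12$. Hence

$$\|\dot w_i\|\le(1-\tfrac\gamma{20})\|w_i\cdot\delta_i\|+O(s_i\omega),\qquad\|\dot w\|\le(1-\tfrac\gamma{20})\|w\cdot\delta\|.$$

Proposition 4.1(a) gives $\omega\le\sqrt{2/\gamma}\,\|w\cdot\delta\|\le\sqrt2\gamma^{5/2}\|w\cdot\delta\|_g$. The result follows. □

## 6 A Smoothing Approach to Solving the SOCCP

If $f(0)=0$, then $\zeta=0$ solves (1.3). Assume from now on that $f(0)>0$.

**Algorithm.**

*Step 0.* Use scalings of the form $g_i=\lambda_iI$, starting from $\lambda_i=1$. Repeat the simultaneous update $\lambda_i\leftarrow(\beta_is_i)^{1/(2-\gamma)}$ until $|\lambda_i-s_i|\le\tau s_i$ for all $i$. Set $\mu=2mf(0)/\tau$.

*Step 1.* Compute $w=w(g)$. Solve the Newton equation (3.2) for $d$ and a corresponding $\zeta$. If $\mu\nu\le\epsilon f(0)$, return $\zeta$.

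*Step 2.* Let $\delta=L_w^{-1}d$. Replace $g$ by $g\exp(L_\delta)$ and $\mu$ by $\mu/(1+\tau)$. Go to Step 1.

We call $(g,\mu)$ *centered* if $g$ is admissible and the solution of (3.2) with $w=w(g)$ satisfies $\|d\|_g\le\gamma^2$. Step 0 is a form of the fixed-point iteration of Cohen and Peng [4].

**Lemma 6.1** *Step 0 ends after $O(1/\gamma)$ updates and produces a centered pair.*

**Proof.** For these scalings $v_i=0$, so $B=0$ and $w_i=s_ie$. With $H=\sum_j\beta_j^{-2}A_j^TA_j$,

$$\beta_i^2s_i^2=\kappa^2\operatorname{tr}(A_iH^{-1}A_i^T)+\beta_i^2/m.$$

The update is thus nondecreasing in each $\lambda_j$ and homogeneous of degree $(1-\gamma)/(2-\gamma)\le1/2$. It is therefore a contraction with ratio $1/2$ in the metric $\max_i|\ln(\lambda_i/\lambda_i')|$. It multiplies $\lambda_i$ by $(s_i/\lambda_i)^{1/(2-\gamma)}$, so $\max_i|\ln(s_i/\lambda_i)|$ is at least halved each time. Initially this quantity is $O(1/\gamma)$, because $m^{-1/2}\le s_i\le\sqrt\nu$. This proves the first claim.

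At termination $1/(2\sqrt m)\le\lambda_i=\|h_i\|\le2\sqrt\nu$, so $g$ is admissible. The pair $x_i=(\mu\lambda_is_i,-b_i)$, $y_i=e$ lies in $\mathcal F$. Since $\lambda_is_i\ge1/(2m)$, it satisfies

$$\|\tilde x_i-w_i\|=\frac{\|b_i\|}{\mu\lambda_i}\le\tau s_i,\qquad\|\tilde y_i-w_i\|=|\lambda_i-s_i|\le\tau s_i.$$

By (3.3), (5.9) and (5.10), $\|d\|_g=O(\gamma^{7/2})\le\gamma^2$. □

**Lemma 6.2** *If $(g,\mu)$ is centered, then the pair (3.2) satisfies $x,y\in\mathcal K$ and $\langle x,y\rangle\le\mu\nu$. Moreover,*

$$\lambda_i\ge\frac1{2\sqrt m},\qquad\|h_i\|\le3\sqrt m\,\big(\nu+f(0)/\mu\big).$$

**Proof.** By Proposition 4.1(a), $\|L_{d_i}\|\le\sqrt2\gamma^2s_i\le c_i/2$. Hence $w_i\pm d_i\succeq e/(2\sqrt m)$, and so $x,y\in\mathcal K$. Also, $\langle x,y\rangle=\mu(\|w\|^2-\|d\|^2)\le\mu\nu$.

By (2.2) and $y_{i0}=1$,

$$1/(4m)\le\det(g_i^Ty_i)=\lambda_i^2\det(y_i)\le\lambda_i^2.$$

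Since $h_i\in\mathcal K^{n_i}$,

$$x_{i0}/\mu=\langle h_i,w_i+d_i\rangle\ge h_{i0}/(2\sqrt m)\ge\|h_i\|/(3\sqrt m).$$

Lemma 3.1 gives $x_{i0}\le f(0)+\mu\nu$, which completes the proof. □

The next proposition shows that one Newton step preserves centering. It allows an inexact step, which will be needed in Section 7.

**Proposition 6.1** *Let $(g,\mu)$ be centered, with $\mu\nu>\epsilon f(0)$. If $\|w\cdot\delta-d\|_g\le\gamma^4$, then $g^+=g\exp(L_\delta)$ and $\mu^+=\mu/(1+\tau)$ form a centered pair.*

**Proof.** We have $\|w\cdot\delta\|_g\le\gamma^2+\gamma^4$. By Proposition 4.1(a), $\|\delta_i\|\le\|w_i\cdot\delta_i\|/c_i=O(\gamma^{3/2})$. Being block-diagonal, $L_\delta$ has operator norm $O(\gamma^{3/2})$ in each of the mixed norms.

In particular, $\lambda_i$ and $\|h_i\|$ change by a factor of at most 2. By Lemma 6.2, their new values lie between $1/(4\sqrt m)$ and $24\sqrt m\,k\gamma^{-3}/\epsilon$. For small $\gamma_0$, the number $2^{1/(2\gamma)}$ exceeds both $2mk/\epsilon$ and $12\gamma^{-3}$. Hence $g^+$ is admissible.

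Next we bound the change in the weights. For $0\le t\le1$, let $g(t)=g\exp(tL_\delta)$, $w(t)=w(g(t))$ and $\rho(t)=\|w(t)\cdot\delta\|_{g(t)}$. Proposition 5.1, applied at $g(t)$, gives

$$\|w'(t)\|_{g(t)}\le(1-\gamma/25)\rho(t),\qquad|s_i'(t)|\le\|w_i'(t)\|\le s_i(t)\rho(t).$$

The derivative of $w(t)\cdot\delta$ is $L_\delta w'(t)$. Thus the Lipschitz function $\rho$ satisfies $\rho'\le O(\gamma^{3/2})\rho+\rho^2$ almost everywhere. It follows that $\rho(t)\le(1+O(\gamma^{3/2}))\gamma^2$ on $[0,1]$, and that the norms $\|\cdot\|_{g(t)}$ agree to within a factor $1+O(\gamma^2)$. Integration gives, for $w^+=w(1)$,

$$\|w^+-w\|_{g^+}\le\gamma^2-\gamma^3/25+O(\gamma^{7/2}). \tag{6.1}$$

In the new scaled variables, the old pair (3.2) becomes

$$\tilde x=(1+\tau)\exp(-L_\delta)(w+d),\qquad\tilde y=\exp(L_\delta)(w-d).$$

The matrix $L_\delta$ is symmetric, and $|(1+t)\exp(-t)-1|\le t^2$ for small $|t|$. Hence

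$$\|\exp(\mp L_\delta)(I\pm L_\delta)w-w\|_g\le\|L_\delta\|\,\|L_\delta w\|_g=O(\gamma^{7/2}).$$

Together with $\|L_\delta w-d\|_g\le\gamma^4$ and (5.9), this shows that $\tilde x-w$ and $\tilde y-w$ have mixed norm $O(\gamma^{7/2})$. Now apply (3.3) at $(g^+,\mu^+)$. By (5.10) and (6.1),

$$\|d^+\|_{g^+}\le(1+8\gamma^{3/2})\|w^+-w\|_{g^+}+O(\gamma^{7/2})\le\gamma^2-\gamma^3/25+O(\gamma^{7/2})\le\gamma^2.\qquad\square$$

**Proof of Theorem 1.1.** By Lemma 6.1 and Proposition 6.1, every pair $(g,\mu)$ reaching Step 1 is centered. At termination, Lemma 6.2 gives $x,y\in\mathcal K$ and $\langle x,y\rangle\le\epsilon f(0)$. Lemma 3.1 then gives (1.4). The number of iterations is at most

$$2+\frac{\ln\big(2m\nu/(\tau\epsilon)\big)}{\ln(1+\tau)}=O(\sqrt k\,\gamma^{-9}).\qquad\square$$

## 7 Applications to Minimizing Sums of Norms

We first show that the iterations are inexpensive when $S=0$ and $E=I$. We estimate the diagonal in (4.2) by random projection, as is done for leverage scores in [15]. The linear systems are handled by the following lemma.

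**Lemma 7.1** *Let $W$ be symmetric, with $2^{-4/\gamma}I\preceq W\preceq I$ and $\operatorname{tr}(I-W)\le k$. For a linear system with matrix $W$, the conjugate gradient method reduces the error in the $W$-norm by a factor $2^{-j}$ in $O(k/\gamma+j)$ steps.*

**Proof.** At most $2k$ eigenvalues $t_l$ of $W$ are below $1/2$. The polynomial $(1-t)^q\prod_l(1-t/t_l)$ equals 1 at 0 and vanishes at these eigenvalues. On $[1/2,1]$ its absolute value is at most $2^{-q+8k/\gamma}$. The claim follows from the optimality of conjugate gradients among polynomial methods. □

**Proof of Theorem 1.2.** First translate $\zeta$ so that the origin minimizes $\sum_i\|M_i\zeta-b_i\|^2$. This takes $O(rk^2+rkp)$ operations and ensures $f(0)\le\sqrt m\min f$. After replacing $\epsilon$ by $\epsilon/(2\sqrt m)$, it suffices to reach additive error $2\epsilon f(0)$. Let $\Lambda=\log_2(2rp/\epsilon)$, so that $1/\gamma=O(\Lambda)$. Step 0 costs $O(rk^2\Lambda)$.

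*Storage of scalings.* Two scalings $g_i$ with the same vector $g_ie$ differ by a right factor that fixes $e$ and preserves $J$. Such a factor is orthogonal and preserves the Jordan product. It rotates $w_i$ and $d_i$, and leaves $s_i$ and the centering condition unchanged. We may therefore replace $g_i$ after each step by $\exp(L_{\ln(g_ie)})$. Each matrix $\exp(L_{\delta_i})$ is a multiple of the identity plus a matrix of rank at most two. So scalings can be stored and applied in $O(n)$ operations. Forming $U$ costs $O(rk^2)$, and a product with $F$, $G$ or their transposes costs $O(rkp)$.

*Weights.* Let $D=P-FF^T=Q(I-\Sigma^2)Q^T$. Then

$$D=(FG)(FG)^T+D^2.$$

Hence $FG\xi+D\xi'$ has covariance $D$ when $\xi,\xi'$ are independent standard Gaussian vectors. Averaging the squared coordinates of $O((\gamma\tau)^{-2}\Lambda)=k\Lambda^{O(1)}$ samples estimates every diagonal entry of $D$ to relative error $\gamma\tau/2$. By the chi-square tail bound, this holds in all iterations with probability at least $1-\epsilon/2$. With the same probability, the average of $\|\xi'\|^2$ is $O(n)$ in all iterations.

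Each sample requires one system with matrix $F^TF$. By (4.1) and admissibility, this matrix satisfies the assumptions of Lemma 7.1, because

$$F^TF\succeq\min_i(1-\|\hat v_i\|^2)\,I\succeq\min_i(\lambda_i^2/\|h_i\|^2)\,I.$$

Since $c_i^2\ge1/m$, solving to accuracy $2^{-O(\Lambda)}$ suffices. Both $a_i^2$ and $c_i^2$ are formed by adding nonnegative multiples of the diagonal entries of $D$ and of known terms. We thus obtain $\hat w$ with $\|\hat w_i-w_i\|\le\gamma\tau s_i$, at a cost of $rpk^3\Lambda^{O(1)}$.

*Newton equation.* With weight $\hat w$, equations (3.1) and (3.2) reduce to

$$R_i\bar y_i=\bar g_i(2\hat w_i-h_i)-(M_i\zeta-b_i)/\mu,\qquad\sum_iM_i^T\bar y_i=0,\qquad\hat d_i=\hat w_i-h_i-\bar g_i^T\bar y_i.$$

The first two equations are a least-squares problem for $\zeta/\mu$, with normal matrix $\sum_iM_i^TR_i^{-1}M_i$. By Lemma 2.1(a), orthonormalizing the matrix with blocks $\lambda_i^{-1}A_i$ brings this matrix to the form (4.1), with $v_i$ in place of $\hat v_i$. So Lemma 7.1 applies again.

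Given an approximate $\zeta$, define $\bar y$ and $\hat d$ by the first and third equations. The Euclidean error in $\hat d$ is then the error in $\zeta/\mu$ measured in the norm of the normal matrix. Starting from $\zeta=0$, this error is $2^{O(\Lambda)}$, by admissibility and $\mu\nu>\epsilon f(0)/2$. We reduce it to $\tau/\sqrt m$ in $O(k\Lambda)$ conjugate gradient steps.

By (3.3), (5.9) and (5.10), the computed $\hat d$ satisfies $\|\hat d-d\|_g=O(\gamma^{9/2})$. The vector $\delta=L_{\hat w}^{-1}\hat d$ has $\|L_\delta\|=O(\gamma^{3/2})$, so

$$\|w\cdot\delta-d\|_g\le\|L_\delta(w-\hat w)\|_g+\|\hat d-d\|_g\le\gamma^4.$$

Proposition 6.1 therefore keeps all iterates centered.

*Termination.* The vector $\hat x=\mu g(\hat w+\hat d)$ lies in $\mathcal K$, as in Lemma 6.2. It satisfies the first equation of (3.1) exactly for the computed $\zeta$. Since $S=0$, it forms a pair in $\mathcal F$ with the exact vector $y$ of (3.2). We have $\langle\hat x,y\rangle\le2\mu\nu\le2\epsilon f(0)$, and Lemma 3.1 gives the required accuracy. Multiplying the cost per iteration by $O(\sqrt k\,\Lambda^9)$ completes the proof. □

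In the *Euclidean multifacility location problem*, $k$ new facilities are to be placed in $\Re^p$. The objective is a positively weighted sum of $m$ distances, each between two new facilities or between a new and an existing one. This is (1.2) with $E=I$ and $r_i=1$. The matrix $A$ has rank $k$ when every new facility is linked to an existing one through a chain of such terms.

**Corollary 7.1** *Under this linking condition, the multifacility location problem can be solved to relative error $\epsilon$, with probability at least $1-\epsilon$, in $mp\,k^{7/2}\log^{O(1)}(2mp/\epsilon)$ real operations.*

The same bound holds for robust regression with $m$ observations, $k$ linearly independent features and $p$ outputs, where the loss is the sum of the Euclidean norms of the residuals.

Sum-of-norms clustering of $k$ points in $\Re^p$ is, after a translation, the case $S=I$ with up to $k(k-1)/2$ norms. Theorem 1.1 solves it in $\sqrt k\log^{O(1)}(2k/\epsilon)$ iterations in every dimension. Here the square roots of the number of cones and of the number of variables can be of order $k$ and $\sqrt{kp}$.

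Finally, when $S=0$, the vector $y$ of Theorem 1.1 solves the dual problem

$$\text{maximize}\ \ \sum_i\langle b_i,\bar y_i\rangle\quad\text{subject to}\quad\sum_iM_i^T\bar y_i=0,\quad\|\bar y_i\|\le1$$

to within $\epsilon f(0)$, since its objective value is $\sum_ix_{i0}-\langle x,y\rangle\ge\min f-\epsilon f(0)$. Let $A$ be the incidence matrix of a connected graph, with one vertex deleted and with rows scaled by edge capacities. The dual is then an optimal circulation problem for $p$ commodities under Euclidean capacity constraints. Up to logarithmic factors, it is solved in a number of Newton steps equal to the square root of the number of vertices, for any number of edges and commodities.
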